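# Two Transitions: End-to-End Dynamics of Parity Learning under Spurious Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Kuang and Goel showed that layer-wise training of a two-layer network learns a spurious parity of degree $s$ when the label is a parity of degree $c\gg s$. They left the end-to-end dynamics open. We determine these dynamics for unmodified online SGD at polynomial width, with both layers trained together. We treat their ReLU network, and also a feature-learning scaling with smooth activations for all $2\le s<c$. Writing $\lambda$ for the confounder strength, we prove that: (1) the network first fits the Bayes predictor of the spurious feature and later learns the core feature, (2) the spurious margin then falls to half of its plateau value and stays there, (3) under feature learning both transitions are sharp, and the core is delayed by a factor tending to $1/(4\lambda(1-\lambda))$, (4) the core and spurious subnetworks are disjoint under an explicit sign condition, and can be nested when it fails.

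## 1 Introduction

Neural networks often fit a simple feature that is only correlated with the label before they fit the feature that determines it. Qiu, Kuang and Goel [QKG24] model this with two parities. The label is a core parity of degree $c$, and a spurious parity of degree $s$ agrees with it with probability $\lambda$. Their Theorem 1 states that layer-wise training learns the spurious parity with $n^{O(s)}$ samples and time when $c\gg s$. The algorithm takes one thresholded step on the first layer and then freezes that layer.

Their account of later training is conditional. It assumes that the network splits into two subnetworks, that one of them is Bayes optimal, and that the output is a linear combination of the two parities. They leave the end-to-end analysis open, and single out disjointness of the subnetworks as especially difficult.

We follow ordinary SGD from random initialization until long after the core is learned, without these assumptions. Our findings are as follows.

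- **Ordinary SGD learns the spurious feature and then the core.** For the network, initialization and loss of [QKG24], at polynomial width, we determine the output on every input throughout training. The spurious phase needs only $O(n^s)$ samples (Theorem 1).
- **The delay of the core has an exact constant.** In a feature-learning scaling we locate both transitions up to a factor $1+o(1)$, for all $2\le s<c$ (Theorem 2).
- **Half of the spurious margin survives.** In both settings it moves from $\log\frac{\lambda}{1-\lambda}$ to $\frac12\log\frac{\lambda}{1-\lambda}$ along an explicit curve.
- **Separation into subnetworks depends on the activation and the bias.** We prove it under a sign condition and show that it can fail otherwise (Theorem 3).

### 1.1 Related Work

**Dynamics under Spurious Correlations.** The closest work after [QKG24] is by LaBonte and Muthukumar [LM26]. They analyze SGD on a ReLU network for $s=1$, $c=2$, with nearly linear sample size. When $1-\lambda\ll1/\log n$, they prove that the spurious feature still dominates at the time when XOR alone would be learned. For constant $\lambda$ they give preliminary evidence of core learning, persistence and separation. We prove these three phenomena for constant $\lambda$ and nonlinear spurious features of any fixed degree. Our results do not cover $s=1$.

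Nagarajan, Andreassen and Neyshabur [NAN21] study a linear model with two features, and half the log-odds already appears in their bounds. Linearized networks are studied in [PKB+21, YGDM24].

**Learning Parities with Neural Networks.** Without a spurious feature, [BEG+22] analyze layer-wise training and [Gla24] analyzes ordinary SGD for XOR. Kou et al. [KCGK24] learn degree $k$ from $\tilde O(n^{k-1})$ samples using sign SGD, a monomial activation and the correlation loss. Our four neuron types extend their good and bad neurons. The escape time $n^{k/2-1}$ is familiar from [BGJ21].

**Wide Networks.** Reducing infinite-width dynamics by symmetry is a known technique [ABM22, HC22], as is using the output scale to control feature learning [COB19]. Our comparison with finite width follows ideas of [MHD+23, GWB25]: the interaction between neurons is dissipative, and the local Hessian is controlled by the growth rate of the weights. The proof of Theorem 1(b) adapts a standard comparator argument [JT20].

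## 2 Dataset and Networks

Fix integers $2\le s<c$ and $\lambda\in(\frac12,1)$. Partition $[n]$ into spurious, core and irrelevant coordinates $S,C,U$, with $|S|=s$ and $|C|=c$. Write
$$\chi_T(x)=\prod_{i\in T}x_i,\qquad \rho=2\lambda-1,\qquad \ell=\log\frac{\lambda}{1-\lambda}.$$
The distribution $\mathcal D_\lambda$ of [QKG24] has density $1+\rho\chi_S\chi_C$ with respect to the uniform distribution on $\{\pm1\}^n$, and the label is $y=\chi_C(x)$. We write $\mathbb E_\lambda$ and $\mathbb E_{\rm unif}$ for the two expectations.

A neuron is $f(\theta,x)=a\,\sigma(w^\top x+b)$ with $\theta=(a,w,b)$. The width is $m\le2^n$. The loss is $-2\log\phi(yh(x))$, where $\phi$ is the sigmoid. Each SGD step uses a fresh batch of any size, including one, and the same learning rate for all parameters. We parametrize this rate by $\eta$ and call $t=k\eta$ the *time* after $k$ steps.

**The ReLU Network.** This is the formal setting of [QKG24]. The degrees $s,c$ are even, $n$ is odd, $\sigma$ is the ReLU, and $h=\sum_jf(\theta_j,\cdot)$. Half of the neurons are drawn independently and uniformly, with
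$$a\in\{\pm1\},\qquad w\in\{\pm1\}^n,\qquad b\in\{-1+\tfrac1c,\dots,1-\tfrac1c\}.$$
The other half are copies with $a$ negated. The learning rate is $\eta/m$.

**The Feature-Learning Network.** Here $s,c,n$ may be odd or even, and
$$h=\frac\kappa m\sum_jf(\theta_j,\cdot),\qquad \kappa/\log n\to\infty,\quad \kappa=n^{o(1)}.$$
The neurons are independent, with $a\in\{\pm1\}$ and $w\in\{\pm n^{-1/2}\}^n$ uniform and $b$ equal to a constant $b_0$. The learning rate is $\eta m/\kappa$. We allow two kinds of activation.

1. A fixed $\sigma$ with bounded derivatives of orders $1,\dots,c+5$, such as softplus, GELU or tanh. Set $\mu_k=\mathbb E\,\sigma^{(k)}(b_0+Z)$ for $Z\sim N(0,1)$.
2. The *rounded ReLU* $\sigma(z)=\nu\log(1+e^{z/\nu})$, with $n^{-1/2}\log^2n\le\nu=o(1)$. For $k\ge2$, let $\mu_k$ be the $(k-2)$-th derivative of the standard Gaussian density at $b_0$.

We assume $\mu_s\mu_c\ne0$. For non-polynomial $\sigma$, this excludes only a discrete set of $b_0$.

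All asymptotics are for $n\to\infty$. Implicit constants may depend on the fixed parameters. The letter $K$ denotes a sufficiently large absolute constant.

## 3 Main Findings

Given deterministic functions $\gamma_s,\gamma_c$, we say that SGD *follows them up to time $H$* if, with probability $1-O(e^{-n})$, every step with $t\le H$ satisfies
$$\max_x\big|h_t(x)-\gamma_s(t)\chi_S(x)-\gamma_c(t)\chi_C(x)\big|\le 1/n .$$
Up to the error $1/n$, this is the form of the output that [QKG24] assume. Define
$$\gamma^*(z)=\frac\ell2+\operatorname{arsinh}\Big(e^{-z}\sinh\frac\ell2\Big).$$
This function decreases from $\gamma^*(0)=\ell$ to $\gamma^*(\infty)=\ell/2$.

**(R1) Ordinary SGD learns both features in order.**

**Theorem 1.** *Consider the ReLU network.*

*(a) If $m\ge n^{Kc}$ and $\eta\le n^{-Kc}$, then up to time $n^c$ SGD follows functions satisfying*
$$e^{\gamma_c(t)}-1\asymp \frac{t}{n^{c-1}},\qquad \gamma_s(t)=\begin{cases}o(1)& t\ll n^{s-1},\\ \gamma^*(\gamma_c(t))+o(1)&t\gg n^{s-1}.\end{cases}$$
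*Up to time $n^s$, it suffices that $m\ge n^{Ks}$ and $\eta\le n^{-Ks}$.*

*(b) Fix $\varepsilon\in(0,1)$. Take $m\ge n^{Ks}$, batch size one and $\eta=\rho^2\varepsilon/(13n)$. There is $N=O_s(\ell^2n^s/(\rho^4\varepsilon^2))$ such that, with probability $1-O(e^{-n})$ over the initialization, a uniformly random one of the first $N$ iterates satisfies*
$$\mathbb E\,\Pr_{x\sim\mathcal D_\lambda}[\operatorname{sgn}h(x)\ne\chi_S(x)]\le\varepsilon .$$

For $n^{s-1}\ll t\ll n^{c-1}$, the network is therefore $\ell\chi_S+o(1)$, and it misclassifies every input with $\chi_S\ne\chi_C$. For $t\gg n^{c-1}$ it classifies every input correctly, and its spurious margin is $\ell/2+o(1)$.

Part (b) gives the spurious-learning guarantee of [QKG24] without thresholding or freezing, for every even $c>s$. Their formal statement requires $\Omega(n^{s+1})$ samples in its first batch. Its width, unlike ours, is independent of $n$.

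**(R2) Under feature learning, both transitions are sharp.** In Theorem 1 the individual weights move little. In the second network, the weights that carry each feature grow by a factor $n^{1/2-o(1)}$. Put
$$T_s=\begin{cases}\dfrac{\log n}{2\rho|\mu_2|}&s=2,\\[2ex] \dfrac{n^{s/2-1}}{(s-2)\rho|\mu_s|}&s\ge3,\end{cases}\qquad\quad T_c=\frac{1}{4\lambda(1-\lambda)}\cdot\frac{n^{c/2-1}}{(c-2)|\mu_c|}.$$

**Theorem 2.** *Consider the feature-learning network with $m\ge n^{Kc}$ and $\eta\le n^{-Kc}$. Up to time $n^c$, SGD follows functions such that, for every fixed $\varepsilon>0$ and uniformly in $t$,*
$$\gamma_s(t)=\begin{cases}o(1)&t\le(1-\varepsilon)T_s,\\ \gamma^*(\gamma_c(t))+o(1)&t\ge(1+\varepsilon)T_s,\end{cases}\qquad \gamma_c(t)=\begin{cases}o(1)&t\le(1-\varepsilon)T_c,\\ (1+o(1))\log t&t\ge(1+\varepsilon)T_c.\end{cases}$$
*Up to time $2T_s$, it suffices that $m\ge n^{Ks}$ and $\eta\le n^{-Ks}$. For $\lambda=\frac12$, the conclusion about $\gamma_c$ holds with $\gamma_s\equiv0$.*

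The first time at which every input has margin at least $1$ is thus $(1+o(1))T_c$. Its ratio to the same time without a spurious correlation tends to $1/(4\lambda(1-\lambda))$, for every $s$. In [QKG24] this factor describes the gradient at one assumed state. Here it describes the whole training time.

If the rounded ReLU has $\kappa\nu\to0$, evaluating the trained weights with the exact ReLU changes the output by only $O(\kappa\nu)=o(1)$.

**(R3) A sign condition separates the subnetworks.** Call a neuron *spurious* when one of its weights on $S$ exceeds $n^{-1/8}$ in absolute value. Define *core* neurons in the same way using $C$. Let
$$\Lambda=1+(c-2)\frac{\mu_{s+2}}{\mu_s}+\frac{\mu_{s+1}\mu_{c+1}}{\mu_s\mu_c}+\frac{\mu_{c+2}}{\mu_c}\Big(s+\frac{\mu_{s+2}}{\mu_s}\Big).$$

**Theorem 3.** *Consider the feature-learning network with $\lambda>\frac12$, $m\ge n^{Kc}$ and $\eta\le n^{-Kc}$. Fix $\varepsilon>0$. With probability $1-O(e^{-n})$, the following hold up to time $n^c$.*

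*(a) For a fixed set of $(\frac14-o(1))m$ neurons, all weights on $S$ have size $\Theta(\kappa^{-1/s})$ from time $(1+\varepsilon)T_s$ on. For a fixed set of $(\frac14-o(1))m$ neurons, all weights on $C$ have size $\Theta((\kappa^{-1}\log n)^{1/c})$ from time $(1+\varepsilon)T_c$ on. All weights on $U$ keep size $(1+o(1))n^{-1/2}$.*

*(b) If $\Lambda<0$, no neuron is ever both spurious and core.*

*(c) If $\Lambda>0$ and $s=2$, every core neuron is also spurious.*

Consider the rounded ReLU with $b_0=0$ and even degrees. For even $k$ we have $\mu_{k+1}=0$ and $\mu_{k+2}=-(k-1)\mu_k$. Hence $\Lambda=-s(c-2)<0$, and the subnetworks are disjoint, as observed in [QKG24]. As $|b_0|\to\infty$, the same activation has $\Lambda\sim b_0^4$, so case (c) also occurs.

## 4 Theoretical Explanation

**Setup and Notations.** The negative derivative of the loss in $h$ is $R(h)=y-\tanh(h/2)$. Define
$$A=2\lambda\phi(-\gamma_c-\gamma_s)-2(1-\lambda)\phi(\gamma_s-\gamma_c),\qquad B=2\lambda\phi(-\gamma_c-\gamma_s)+2(1-\lambda)\phi(\gamma_s-\gamma_c),$$
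and let $\Delta=\gamma_s-\gamma^*(\gamma_c)$.

**Outline.** We construct a reference trajectory whose output lies exactly in the span of the two parities. We analyze it and then show that SGD stays close to it. This section describes the mechanism, and the appendix gives the proofs.

**Two Numbers Drive Every Neuron.**

**Lemma 1.** *If $h=\gamma_s\chi_S+\gamma_c\chi_C$, then every function $g$ satisfies*
$$\mathbb E_\lambda[R(h)g]=A\,\mathbb E_{\rm unif}[\chi_Sg]+B\,\mathbb E_{\rm unif}[\chi_Cg].$$
*Moreover:*

1. *$|A|<B\le2$, and $A$ has the sign of $-\Delta$.*
2. *$(A,B)=(\rho,1)$ at $(\gamma_s,\gamma_c)=(0,0)$, and $(A,B)=(0,4\lambda(1-\lambda))$ at $(\ell,0)$.*
3. *If $|\gamma_s|\le\ell+1$ and $\gamma_c\ge-1$, then $B\asymp e^{-\gamma_c}$, $|A|\gtrsim B|\Delta|$ and $|(\gamma^*)'(\gamma_c)|\lesssim e^{-\gamma_c}$.*

The values in item 2 are those computed in [QKG24].

**The Spurious Margin Relaxes Faster than the Core Grows.** In the feature-learning network, let $p$ and $q$ be the sizes of a neuron's weights on $S$ and $C$. To leading order,
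$$\dot p=\pm A|\mu_s|p^{s-1},\qquad \dot q=\pm B|\mu_c|q^{c-1}.$$
Once $\gamma_s$ has constant size, it relaxes at rate $\kappa^{2/s-1}B$, while its target $\gamma^*(\gamma_c)$ moves at speed $O(\kappa^{2/c-1}B)$. Since $s<c$, the gap $\Delta$ stays small. This fixes $B$ during the long wait for the core.

**Neurons Race for the Core.** Learning the spurious feature changes a neuron's speed toward the core by a relative amount $\Lambda p^2/2$. The equation for $q$ blows up in finite time, so this small difference decides which neurons learn the core.

## 5 Conclusion

The ordering, slowdown and persistence described in [QKG24] hold along the actual SGD trajectory of a polynomially wide network. Separation into subnetworks holds under a further condition on the activation and the bias.

We have not optimized $K$, and we do not claim optimal sample complexity. The feature-learning theorems use a sign initialization and require the corner of the ReLU to be rounded during training. Removing these restrictions, and treating narrow networks and staircase features, remain open.

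# Appendix

## A Background

### A.1 Properties of the Loss

Since $\tanh(\cdot/2)$ is increasing and $\frac12$-Lipschitz,
$$(R(h)-R(h'))(h-h')\le-2(R(h)-R(h'))^2.\tag{A.1}$$

*Proof of Lemma 1.* We have $R(h)=2y\phi(-yh)$. Multiplied by the density of $\mathcal D_\lambda$, this equals $(B+A)\chi_C$ where $\chi_S=\chi_C$, and $(B-A)\chi_C$ elsewhere. So it equals $A\chi_S+B\chi_C$, which proves the identity.

Clearing denominators shows that $A$ has the sign of
$$\rho+e^{\gamma_c}\big(\lambda e^{-\gamma_s}-(1-\lambda)e^{\gamma_s}\big)=2\sqrt{\lambda(1-\lambda)}\,\Big(\sinh\tfrac\ell2-e^{\gamma_c}\sinh(\gamma_s-\tfrac\ell2)\Big),$$
which is the sign of $-\Delta$.

Next, $A/B=\tanh(Z/2)$ with $Z=\log\frac{\lambda\phi(-\gamma_c-\gamma_s)}{(1-\lambda)\phi(\gamma_s-\gamma_c)}$. For $\gamma_c\ge-1$,
$$\partial Z/\partial\gamma_s=-\phi(\gamma_c+\gamma_s)-\phi(\gamma_c-\gamma_s)\le-\tfrac14 .$$
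Thus $|A|\ge B\tanh(|\Delta|/8)$, and $\Delta$ is bounded in item 3. The other claims follow directly from the formulas. ∎

### A.2 Fourier Coefficients of a Neuron

This subsection concerns the activations of the feature-learning network. Let $X_N$ be a sum of $N$ uniform signs, and put $\psi_k(z,v)=\mathbb E\,\sigma^{(k)}(z+vX_N/\sqrt n)$.

**Lemma A.1.** *Let $\vartheta\to0$ and $N=n-O(1)$. For $2\le k\le c+4$, we have $\psi_k(z,v)=\mu_k+o(1)$ uniformly over $|z-b_0|+|v-1|=O(\vartheta)$.*

*Suppose also that $w_i=v/\sqrt n$ on $U$, that $|w_i|\le\vartheta$ on $S\cup C$, and that $|v-1|,|b-b_0|\le\vartheta$. Then, uniformly for $k\ge0$ and $2\le k+|T|\le c+4$,*
$$\mathbb E_{\rm unif}\big[\chi_T\,\sigma^{(k)}(w^\top x+b)\big]=(\mu_{k+|T|}+o(1))\prod_{i\in T}w_i.\tag{A.2}$$

*Proof.* For fixed $\sigma$, the first claim follows from the central limit theorem, because $\sigma^{(k)}$ is bounded and Lipschitz.

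For the rounded ReLU, $\sigma''$ is a logistic density, and Fourier inversion gives
$$\psi_k(z,v)=\frac1{2\pi}\int(i\omega)^{k-2}e^{i\omega z}\frac{\pi\nu\omega}{\sinh\pi\nu\omega}\cos^N\Big(\frac{v\omega}{\sqrt n}\Big)\,d\omega .$$
The range $|\omega|>\sqrt n$ contributes at most $n^{O(1)}e^{-\nu\sqrt n}=o(1)$. On the remaining range, the cosine factor lies in $[0,e^{-\omega^2/4}]$ and tends to $e^{-\omega^2/2}$. Dominated convergence gives the claim.

For (A.2), apply to each $i\in T$ the identity
$$\mathbb E_{x_i}[x_iF(z+w_ix_i)]=w_i\,\mathbb E\,F'(z+w_i\upsilon_i),\qquad\upsilon_i\sim{\rm Unif}[-1,1].\tag{A.3}$$
Then average over the coordinates in $U\setminus T$ and use the first claim. ∎

## B Theory

### B.1 From a Reference Trajectory to SGD

Let $M\ge n$, and write $\mathrm{poly}$ for $M^{O(1)}$ with an absolute exponent. Consider a model $h_\Theta=\frac\kappa m\sum_jf_j(\theta_j,\cdot)$ with $\theta_j\in\mathbb R^{n+2}$ and $1\le\kappa\le M$. Each step adds to $\theta_j$ the batch average of $\eta R(h_\Theta)\nabla f_j(\theta_j,x)$.

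**Lemma B.1.** *Fix the initialization and $H\le M$. Let $\bar\theta_j(t)$ be curves starting at $\theta_j(0)$, let $\bar h_t$ be functions, and set $V_{j,t}(\theta)=\mathbb E_\lambda[R(\bar h_t)f_j(\theta,x)]$. Assume that for $t\le H$:*

1. *Within distance $1/M$ of $\bar\theta_j(t)$, the first three derivatives of $f_j(\cdot,x)$ have norm at most $M$.*
2. *$\|h_{\bar\Theta(t)}-\bar h_t\|_\infty\le\delta$ and $\|\dot{\bar\theta}_j-\nabla V_{j,t}(\bar\theta_j)\|\le\delta$.*
3. *$\int_0^H\max_j\|\nabla^2V_{j,t}(\bar\theta_j)\|\,dt\le\log M$.*

*There is an absolute $K_0$ such that the following holds if $\delta':=\delta+\sqrt\eta\le M^{-K_0}$. With probability at least $1-e^{-n}$, all steps up to time $H$ satisfy $\max_j\|\theta_j-\bar\theta_j\|\le M^{-4}$ and $\|h_\Theta-\bar h_t\|_\infty\le1/M$.*

*Proof.* Stop at the first step at which some $\|\theta_j-\bar\theta_j\|$ exceeds $M^{-4}$. Let $\mathcal M_j$ be the accumulated difference between the updates and their conditional means. It has at most $M/\eta$ increments, each of norm at most $4\eta M$. The maximal Azuma inequality and a union bound over the $m(n+2)$ coordinates give $\|\mathcal M_j\|\le\mathrm{poly}\cdot\sqrt\eta$ throughout, with probability at least $1-e^{-n}$.

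Let $\tilde\theta_j(t)$ interpolate $\theta_j-\mathcal M_j$ linearly. Up to the stopping time, it is within $\mathrm{poly}\cdot\sqrt\eta$ of the preceding iterate. So $D_j=\tilde\theta_j-\bar\theta_j$ has norm at most $M^{-3}$. With $r=R(h_{\tilde\Theta})-R(\bar h_t)$, assumptions 1 and 2 give
$$\dot D_j=\nabla V_{j,t}(\tilde\theta_j)-\nabla V_{j,t}(\bar\theta_j)+\mathbb E_\lambda[r\nabla f_j(\tilde\theta_j)]+O(\mathrm{poly}\cdot\delta').\tag{B.1}$$
By assumptions 1 and 3, the first difference has norm at most $L(t)\|D_j\|$, where $\int_0^HL\le\log M+1$.

Put $D^2=\frac1m\sum_j\|D_j\|^2$. Taylor's theorem gives
$$\frac\kappa m\sum_j\langle\nabla f_j(\tilde\theta_j),D_j\rangle=h_{\tilde\Theta}-\bar h_t+E,\qquad|E|\le\delta+M^2D^2 .$$
By (A.1), the product of this expression with $r$ is at most $-2r^2+rE\le E^2/8$. Pair (B.1) with $D_j$, average over $j$, and use $D\le M^{-3}$ to obtain
$$\tfrac{d}{dt}D^2\le(2L+2/M)D^2+\mathrm{poly}\cdot\delta'^2 .$$
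Grönwall's inequality gives $D\le\mathrm{poly}\cdot\delta'$, and therefore $\|r\|_\infty\le\mathrm{poly}\cdot\delta'$.

Insert this bound into (B.1) and apply Grönwall's inequality to each neuron. This gives $\max_j\|D_j\|\le\mathrm{poly}\cdot\delta'$. For large $K_0$, the stop therefore cannot occur by time $H$. The output error is at most $\delta+M^2M^{-4}\le 1/M$. ∎

We will verify assumption 2 with the following *sampling bound*. Let $Z_j(t,x)$ be i.i.d. in $j$, and suppose they are bounded by $\mathrm{poly}$ and $\mathrm{poly}$-Lipschitz in $t\le M$. Then, with probability $1-O(e^{-n})$, their average is within $\mathrm{poly}/\sqrt m$ of its mean for all $t$ and $x$. This follows from Hoeffding's inequality and a union bound over the cube and a time grid of mesh $m^{-1/2}$.

### B.2 The ReLU Network: Proof of Theorem 1

**Frozen gates.** Initially $w_j^\top x$ is an odd integer, so $|w_j^\top x+b_j|\ge1/c$ for all $x$. Put $u_j=m(\theta_j-\theta_j(0))$ and
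$$f_j(u,x)=m\big[f(\theta_j(0)+u/m,x)-f(\theta_j(0),x)\big].$$
The initial outputs cancel, so $h=\frac1m\sum_jf_j(u_j,\cdot)$. The variables $u_j$ obey the update of Section B.1 with $\kappa=1$.

For $\|u\|<m/(c\sqrt{n+1})$, no preactivation changes sign. In this region $f_j$ is quadratic, with Hessian of norm $O(\sqrt n/m)$. Its linear part is $\langle g_j(x),u\rangle$, where $g_j(x)=\nabla f(\theta_j(0),x)$ has norm $O(n)$.

**The two rates.** Let $\xi_k$ be the degree-$k$ Fourier coefficient of majority on $n$ bits. It vanishes for even $k$, and $|\xi_k|\asymp n^{-k/2}$ for fixed odd $k$ [O'D14, Theorem 5.19].

For $|T|=d\in\{s,c\}$, put $G_j^T=\mathbb E_{\rm unif}[\chi_Tg_j]$. The initial gate of neuron $j$ is $\frac12(1+\mathsf{Maj}(w_j\odot x))$. Computing the $w$, $b$ and $a$ components gives
$$\Gamma_d:=\|G_j^T\|^2=\tfrac14\Big[d\xi_{d-1}^2+(n-d)\xi_{d+1}^2+\big(d\xi_{d-1}+(n-d)\xi_{d+1}\big)^2\Big]\asymp n^{1-d}.$$
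The kernel $\mathbb E\langle g_j(x),g_j(x')\rangle$, averaged over the initialization, depends only on $x\odot x'$. Parities are therefore its eigenfunctions, and
$$\mathbb E\langle g_j(x),G_j^T\rangle=\Gamma_d\,\chi_T(x).\tag{B.2}$$

**Part (a).** Solve $\dot\gamma_s=\Gamma_sA$ and $\dot\gamma_c=\Gamma_cB$ from zero, and set
$$\bar h=\gamma_s\chi_S+\gamma_c\chi_C,\qquad \bar u_j=\gamma_sG_j^S/\Gamma_s+\gamma_cG_j^C/\Gamma_c .$$
By Lemma 1, $\dot{\bar u}_j=\mathbb E_\lambda[R(\bar h)g_j]$ and $\|\bar u_j\|=O(t)$.

Take $H=n^c$ or $H=n^s$, and $M=H^2$. Assumptions 1 and 3 of Lemma B.1 follow from the description of $f_j$. Assumption 2 holds with $\delta=\mathrm{poly}/\sqrt m$, by (B.2) and the sampling bound applied to each half of the neurons. Hence SGD follows $(\gamma_s,\gamma_c)$.

Lemma 1 gives $\gamma_c\ge0$ and $0\le\gamma_s\le\min(\ell,2\Gamma_st)$. Thus $\dot\gamma_c\asymp\Gamma_ce^{-\gamma_c}$, and so $e^{\gamma_c}-1\asymp\Gamma_ct$. Also
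$$\tfrac d{dt}|\Delta|\le B\big(-\Omega(\Gamma_s)|\Delta|+O(\Gamma_c)\big).$$
Since $B\gtrsim1$ for $t\le1/\Gamma_c$, we obtain
$$|\Delta(t)|\lesssim\exp\big(-\Omega(\min(\Gamma_st,\Gamma_s/\Gamma_c))\big)+\Gamma_c/\Gamma_s .$$
This is $o(1)$ for $t\gg n^{s-1}$, which proves (a).

**Part (b).** Take $N=\lceil\ell^2/(\rho^2\varepsilon\Gamma_s\eta)\rceil$ and $H=N\eta=O(1/\Gamma_s)$. By induction, each step moves $u_j$ by $O(\eta n)$ and the gates stay frozen.

Use the norm $\|u\|^2=\frac1m\sum_j\|u_j\|^2$. Put $u_j^*=\ell G_j^S/\Gamma_s$ and $h^*=\ell\chi_S$, so that $\|u^*\|^2=\ell^2/\Gamma_s$. By (B.2) and the sampling bound, uniformly over steps and inputs,
$$\tfrac1m\sum_j\langle\nabla f_j(u_j,x),u_j-u_j^*\rangle=h(x)-h^*(x)+o(1).$$
Let $r=R(h)-R(h^*)$. By (A.1) and Lemma 1,
$$\mathbb E_\lambda[R(h)(h-h^*)]\le-2\mathbb E_\lambda r^2+|\mathbb E_{\rm unif}[\chi_Ch]|\le-2\mathbb E_\lambda r^2+\sqrt{\Gamma_c}\,\|u\|+o(1).$$
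Since $R^2\le4$ and $\mathbb E_\lambda\|g_j\|^2\le3(n+1)$, expanding one step gives
$$\mathbb E\|u^{k+1}-u^*\|^2\le\mathbb E\|u^k-u^*\|^2-4\eta\,\mathbb E r_k^2+2\eta\sqrt{\Gamma_c}\,\mathbb E\|u^k\|+13\eta^2n+o(\eta).$$
Summing shows that $W=\max_{k\le N}\mathbb E\|u^k-u^*\|^2$ satisfies
$$W\le O(1/\Gamma_s)+2H\sqrt{\Gamma_c}\,(\sqrt W+\|u^*\|).$$
Because $\Gamma_c=o(\Gamma_s)$, it follows that $W=O(1/\Gamma_s)$ and $\sqrt{\Gamma_c}\,\mathbb E\|u^k\|=o(1)$. Summing again,
$$\frac1N\sum_{k<N}\mathbb Er_k^2\le\frac{\ell^2}{4\Gamma_sH}+\frac{13\eta n}4+o(1)\le\rho^2\varepsilon .$$
Finally, $r=\rho\chi_S-\tanh(h/2)$, so $|r|\ge\rho$ wherever $\operatorname{sgn}h\ne\chi_S$. Markov's inequality proves (b). ∎

### B.3 The Feature-Learning Network: Four Types of Neurons

Write the initial weights of a neuron as $a=\alpha$ and $w=\zeta/\sqrt n$. Its *type* is
$$e=(e_s,e_c)=\big(\alpha\chi_S(\zeta)\operatorname{sgn}\mu_s,\ \alpha\chi_C(\zeta)\operatorname{sgn}\mu_c\big),$$
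which is uniform on $\{\pm1\}^2$. Let $P(\theta)=\mathbb E_{\rm unif}[\chi_Sf(\theta,x)]$ and $Q(\theta)=\mathbb E_{\rm unif}[\chi_Cf(\theta,x)]$. Choose one initial neuron of each type and solve
$$\dot{\bar\theta}_e=A\nabla P(\bar\theta_e)+B\nabla Q(\bar\theta_e),\qquad\gamma_s=\frac\kappa4\sum_eP(\bar\theta_e),\qquad\gamma_c=\frac\kappa4\sum_eQ(\bar\theta_e).\tag{B.3}$$

Two neurons of the same type differ by sign changes that preserve $P$ and $Q$. Applying these sign changes to $\bar\theta_e$ defines a reference curve $\bar\theta_j$ for every neuron, and it solves the same equation.

Remove the signs $\alpha$ and $\zeta$. By permutation symmetry and uniqueness of solutions, each type is then described by five numbers: the output weight $a$, the bias $b$, a common weight $p$ on $S$, a common weight $q$ on $C$, and a common weight $v/\sqrt n$ on $U$. Initially $a=v=1$, $b=b_0$ and $p=q=n^{-1/2}$.

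**Lemma B.2.** *Averaged over the initialization, $\kappa\,\mathbb Ef(\bar\theta_j(t),x)=\gamma_s\chi_S(x)+\gamma_c\chi_C(x)$.*

*Proof.* A neuron of type $e$ outputs $\alpha F_e(\zeta\odot x)$, for a function $F_e$ that depends only on $e$ and $t$. We have
$$\mathbb E_\alpha[\alpha\mathbf 1\{\text{type}=e\}]=\tfrac14\big(e_s\operatorname{sgn}(\mu_s)\chi_S(\zeta)+e_c\operatorname{sgn}(\mu_c)\chi_C(\zeta)\big).$$
Now use $\mathbb E_\zeta[\chi_T(\zeta)F_e(\zeta\odot x)]=\widehat F_e(T)\chi_T(x)$. Since $P(\bar\theta_e)=e_s\operatorname{sgn}(\mu_s)\widehat F_e(S)$, and likewise for $Q$, summing over $e$ proves the claim. ∎

### B.4 Bounds on the Reference Trajectory

Let $\bar p,\bar q$ be the maxima of $p,q$ over the types. Put
$$J_s=\int_0^t|A|\bar p^{\,s},\qquad J_c=\int_0^tB\bar q^{\,c},\qquad\vartheta=(\kappa^{-1}\log n)^{1/(2c)}=o(1).$$
Let $[0,\tau]$ be the longest interval with $\tau\le n^c$ on which the following hold:

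- **(H1)** $p$, $q$, $|a-1|$, $|b-b_0|$, $|v-1|$, $J_s$ and $J_c$ are at most $\vartheta$, for all types.
- **(H2)** $|\gamma_s|\le\ell+1$ and $-1\le\gamma_c\le2c\log n$.
- **(H3)** $p\le n^{-1/4}$ for the types with $e_s=-1$.

All estimates below are uniform on $[0,\tau]$. We will show that $\tau=n^c$.

By (A.2), $P=(1+o(1))e_s|\mu_s|p^s$ and $Q=(1+o(1))e_c|\mu_c|q^c$. Applying (A.2) to their gradients gives
$$\begin{aligned}
\dot p&=(1+o(1))\,e_sA|\mu_s|p^{s-1}+O(Bq^cp),\\
\dot q&=(1+o(1))\,e_cB|\mu_c|q^{c-1}+\Big(\frac{\mu_{s+2}}{\mu_s}+o(1)\Big)APq,\\
(\dot a,\dot b,\dot v)&=\Big[\Big(1,\frac{\mu_{s+1}}{\mu_s},\frac{\mu_{s+2}}{\mu_s}\Big)+o(1)\Big]AP+O(Bq^c).
\end{aligned}\tag{B.4}$$
In particular, $p$ and $q$ stay positive.

Define $\tilde p,\tilde q$, starting at $n^{-1/2}$, by keeping only the $A$-term of $\frac d{dt}\log p$ and only the $B$-term of $\frac d{dt}\log q$. The omitted terms integrate to $O(J_s+J_c)$. Hence $\tilde p=(1+o(1))p$, $\tilde q=(1+o(1))q$, and
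$$\tfrac d{dt}\log\tilde p=(1+o(1))e_sA|\mu_s|\tilde p^{\,s-2},\qquad\tfrac d{dt}\log\tilde q=(1+o(1))e_cB|\mu_c|\tilde q^{\,c-2}.\tag{B.5}$$

**Step 1: the core weights.** Since $B>0$, $\tilde q$ increases if $e_c=1$ and decreases otherwise. Define the increasing quantity $Y=\frac{\kappa|\mu_c|}4\sum_{e_c=1}\tilde q^{\,c}$. As $\kappa n^{-c/2}=o(1)$,
$$\gamma_c=(1+o(1))Y+o(1),\qquad\bar q^{\,c}\asymp Y/\kappa,\qquad\dot Y\asymp\kappa B\bar q^{\,2c-2}.\tag{B.6}$$
By (H2), $\bar q=O(\vartheta^2)$. Integrating (B.5) for the two increasing types gives
$$J_c=O(\vartheta^4),\qquad\int_0^\tau B|\mu_c|\bar q^{\,c-2}\le(1+o(1))\log n.\tag{B.7}$$
Also $\dot Y\lesssim\kappa e^{-(1-o(1))Y}$ by Lemma 1, so
$$Y\le(1+o(1))\log(1+\kappa t)+O(1).\tag{B.8}$$

**Step 2: the growth of the spurious weights.** By (H3),
$$\gamma_s=(1+o(1))\frac{\kappa|\mu_s|}4\sum_{e_s=1}p^s+o(1).$$
So $\bar p=O(\kappa^{-1/s})$, and $\bar p\asymp\kappa^{-1/s}$ whenever $\gamma_s\ge\ell/8$.

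Let $t_1$ be the first time at which $\gamma_s=\ell/4$, or $\tau$ if there is none. On $[0,t_1]$ we have $A>0$, because $\gamma^*>\ell/2$. So $\tilde p$ increases if $e_s=1$ and decreases otherwise. As in Step 1,
$$J_s(t_1)=O(\kappa^{-2/s}),\qquad\int_0^{t_1}A|\mu_s|\bar p^{\,s-2}\le(1+o(1))\log n.\tag{B.9}$$

**Step 3: the spurious weights after $t_1$.** Differentiating the margins in (B.3) gives
$$\dot\gamma_s=\Gamma_{ss}A+\Gamma_{sc}B,\qquad\dot\gamma_c=\Gamma_{sc}A+\Gamma_{cc}B.$$
The coefficients are $\frac\kappa4\sum_e$ of $\|\nabla P\|^2$, $\langle\nabla P,\nabla Q\rangle$ and $\|\nabla Q\|^2$. By (A.2),
$$\Gamma_{ss}\asymp\kappa\bar p^{\,2s-2},\qquad\Gamma_{cc}\asymp\kappa\bar q^{\,2c-2},\qquad|\Gamma_{sc}|\lesssim\kappa\bar p^{\,s}\bar q^{\,c}\lesssim\bar q^{\,c}.$$

The term $\Gamma_{ss}A$ moves $\gamma_s$ toward $\gamma^*(\gamma_c)\in[\ell/2,\ell+o(1)]$. The other term has total size $\int|\Gamma_{sc}|B=O(J_c)=o(1)$. Thus $-o(1)\le\gamma_s\le\ell+o(1)$ throughout, and $\gamma_s\ge\ell/4-o(1)$ after $t_1$.

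After $t_1$ we therefore have $\Gamma_{ss}\asymp\kappa^{2/s-1}\asymp\bar p^{\,s-2}$. By (B.6), $e^{-\gamma_c}|\Gamma_{sc}|=O(1/\kappa)=o(\Gamma_{ss})$. Lemma 1 then gives, almost everywhere after $t_1$,
$$\tfrac d{dt}|\Delta|\le-\tfrac12\Gamma_{ss}|A|+O(B\bar q^{\,c})+O(e^{-\gamma_c}\Gamma_{cc}B).\tag{B.10}$$
The last term is $O(e^{-Y/2}\dot Y)$, whose integral is bounded. Integrating (B.10) yields
$$\int_{t_1}^\tau|A|\bar p^{\,s-2}=O(1).\tag{B.11}$$
By (B.5), each $\log\tilde p$ has total variation $O(1)$ after $t_1$. Consequently $J_s=O(\kappa^{-2/s})$, and $p=O(n^{-1/2})$ if $e_s=-1$.

**Step 4: the bounds hold up to $n^c$.** By (B.4), $a,b,v$ move by $O(J_s+J_c)=o(\vartheta)$. By (B.6) and (B.8), $-o(1)\le\gamma_c\le(c+o(1))\log n$. Together with Steps 1–3, this shows that (H1)–(H3) hold strictly at $\tau$. Hence $\tau=n^c$.

### B.5 The Transition Times: Proof of Theorem 2

**The first transition.** Put $t_*=n^{s/2-3/4}$, so that $T_s\ll t_*\ll T_c$. Up to time $t_*$, (B.5) gives $q=(1+o(1))n^{-1/2}$, and thus $\gamma_c=o(1)$.

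Let $t_0$ be the first time at which $\bar p=1/\kappa$. Before $\min(t_0,t_*)$, both margins are $o(1)$ and $A=\rho+o(1)$. For the types with $e_s=1$, integrating (B.5) gives
$$\log\tilde p=-\tfrac12\log n+(1+o(1))\rho|\mu_2|t\qquad(s=2),$$
$$\tilde p^{\,2-s}=n^{s/2-1}-(1+o(1))(s-2)\rho|\mu_s|t\qquad(s\ge3).$$
Since $\kappa=n^{o(1)}$, we get $t_0=(1+o(1))T_s$.

Between $t_0$ and $\min(t_1,t_*)$ we have $A\gtrsim1$. The largest $\log\tilde p$ then grows at rate $\Omega(\kappa^{2-s})$, and it can grow by at most $O(\log\kappa)$. Hence $t_1-t_0=O(\kappa^{s-2}\log\kappa)=o(T_s)$.

**Tracking.** In (B.10), use $|A|\gtrsim B|\Delta|$ and the bound $e^{-\gamma_c}\Gamma_{cc}\lesssim\kappa^{2/c-1}$, which follows from (B.6). For $t\ge t_1$, Grönwall's inequality gives
$$|\Delta(t)|\lesssim\exp\Big(-\Omega(\kappa^{2/s-1})\int_{t_1}^tB\Big)+J_c+\kappa^{2/c-2/s}.$$
We have $B\gtrsim1$ before $t_*$, and $\kappa^{2/s-1}T_s\to\infty$. So $\Delta=o(1)$ for all $t\ge(1+\varepsilon)T_s$.

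**The second transition.** Let $t_2$ be the first time at which $\bar q=1/\kappa$. Before $t_2$ we have $\gamma_c=o(1)$. On $[2T_s,t_2]$, tracking gives $\gamma_s=\ell+o(1)$, and so $B=4\lambda(1-\lambda)+o(1)$. Integrating (B.5) gives $t_2=(1+o(1))T_c$.

At time $t_2$, the leading type has $\tilde q^{\,2-c}=O(\kappa^{c-2})$. This quantity decreases at rate $\Theta(B)$ and stays positive. Since $Y$ is increasing,
$$(t-t_2)\,e^{-(1+o(1))Y(t)}\lesssim\int_{t_2}^tB\lesssim\kappa^{c-2}=n^{o(1)}.$$
For $t\ge(1+\varepsilon)T_c$, this gives $Y\ge(1-o(1))\log t$. With (B.6) and (B.8), we conclude that $\gamma_c=(1+o(1))\log t$.

**The case $\lambda=\frac12$.** Here (B.3) has a solution in which the types $(1,e_c)$ and $(-1,e_c)$ share the same five numbers. Their values of $P$ cancel, so $\gamma_s\equiv0$ and $A\equiv0$. Then $J_s=0$ and $\tilde p$ is constant. Steps 1 and 4 and the argument for the second transition apply unchanged.

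**Passing to SGD.** We apply Lemma B.1 with $f_j=f$ and $\bar h=\gamma_s\chi_S+\gamma_c\chi_C$. By Lemma 1, $V_{j,t}=AP+BQ$.

To bound $\nabla^2P$, assign the number $\omega_i=1/p$ to each weight on $S$, $\omega_i=|w_i|$ to each other weight, and $\omega_i=1$ to $a$ and $b$. By (A.2), the diagonal entries are $O(p^s)$ and the off-diagonal entries are $O(p^s\omega_i\omega_j)$. Off the diagonal of the $S\times S$ block, the entries have absolute value $(|\mu_s|+o(1))p^{s-2}$. The numbers $\omega_i$ outside $S$ form a vector of norm $O(1)$, so all remaining entries contribute $O(p^{s-1})$ to the operator norm. The same argument applies to $Q$. Therefore
$$\|\nabla^2P\|\le(s-1+o(1))|\mu_s|p^{s-2},\qquad\|\nabla^2Q\|\le(c-1+o(1))|\mu_c|q^{c-2}.$$

By (B.7), (B.9) and (B.11), the integral in assumption 3 is at most $(s+c)\log n$ for $H=n^c$. For $H=2T_s$ it is at most $s\log n$, because the core contribution is then $o(1)$. Take $M=n^{2c}$ in the first case and $M=n^{2s}$ in the second.

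Assumption 1 holds because $\|\bar\theta_j\|=O(1)$ and $|\sigma^{(k)}|\lesssim n^{(k-1)/2}$ for $k=1,2,3$. Assumption 2 holds with $\delta=\mathrm{poly}/\sqrt m$, by Lemma B.2 and the sampling bound. For large absolute $K$, Lemma B.1 proves Theorem 2. ∎

### B.6 The Subnetworks: Proof of Theorem 3

By Lemma B.1, every neuron stays within $n^{-4}$ of its reference curve. By Hoeffding's inequality, each type contains $(\frac14+o(1))m$ neurons. Part (a) now follows from Section B.4: use Steps 2 and 3 for $p$, use (B.6), Theorem 2 and the monotonicity of $\tilde q$ for $q$, and use (H1) for $v$.

Types with $e_s=-1$ are never spurious, and types with $e_c=-1$ are never core. It remains to compare the two types with $e_c=1$. We label them $+$ and $-$ according to $e_s$.

**The effect of the spurious weights.** For both types, $q\gtrsim n^{-1/2}$ and $\int_0^tBq^c=O(q(t)^2)$. By (B.5), $AP=(1+o(1))\frac d{dt}(\tilde p^2/2)$. The total variation of $\tilde p^2$ on $[0,t]$ is $O(p(t)^2+1/n)$, by monotonicity before $t_1$ and by (B.11) afterwards. Integrating (B.4) therefore gives
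$$\Big(a-1,\ b-b_0,\ v-1,\ \log\frac q{\tilde q}\Big)=\Big[\Big(1,\frac{\mu_{s+1}}{\mu_s},\frac{\mu_{s+2}}{\mu_s},\frac{\mu_{s+2}}{\mu_s}\Big)+o(1)\Big]\frac{p^2}2+O(q^2).\tag{B.12}$$

Take $N=|U|$ in the definition of $\psi_c$. By (A.3), the exact equation for $\tilde q$ is
$$\tfrac d{dt}\log\tilde q=B\operatorname{sgn}(\mu_c)\,a\,q^{c-2}\,\mathbb E\,\psi_c(b+pX_s+qW,\,v).$$
Here $X_s$ is a sum of $s$ uniform signs, and $W$ is bounded, symmetric and independent of $X_s$. Lemma A.1 and (A.3) give $\partial_v\psi_c=\mu_{c+2}+o(1)$. By Taylor's theorem, the expectation equals
$$\psi_c(b_0,1)+(\mu_{c+1}+o(1))(b-b_0)+(\mu_{c+2}+o(1))(v-1)+(\mu_{c+2}+o(1))\frac{sp^2}2+O(q^2).$$

Put $z=\tilde q^{\,2-c}$, $z_0=n^{c/2-1}$ and $\beta(t)=(c-2)|\psi_c(b_0,1)|\int_0^tB$. The function $\beta$ is the same for both types. Substituting (B.12) gives
$$\frac{dz}{d\beta}=-\Big[1+(\Lambda+o(1))\frac{p^2}2+O(q^2)\Big].$$

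**Comparing the two types.** It follows that $z_\pm=z_0-(1+o(1))\beta$, so $\beta\le(1+o(1))z_0$. The error term integrates to
$$\int q^2\,d\beta\lesssim\int_{n^{-1/2}}^1\tilde q^{\,3-c}\,d\tilde q\le z_0n^{-1/2}.$$
Since $p_-^2=O(1/n)$, subtracting the two equations yields
$$z_+-z_-=-\Big(\frac\Lambda2+o(1)\Big)\int_0^tp_+^2\,d\beta+O(z_0n^{-1/2}).\tag{B.13}$$

Suppose that one of the two types has $q\ge n^{-1/7}$ at time $t$. Its value of $z$ is then $o(z_0)$, so $\beta(t)=(1+o(1))z_0$. On the other hand, $\beta(t_1)=o(z_0)$, and $p_+\asymp p_+(t)$ on $[t_1,t]$ and $p_+\lesssim p_+(t)$ before. Hence the integral in (B.13) is $\Theta(z_0\,p_+(t)^2)$.

**Part (b).** Let $\Lambda<0$, and suppose that $p_+$ and $q_+$ are both at least $n^{-1/7}$ at some time. Since $z_->0$, (B.13) gives $z_+\gtrsim z_0n^{-2/7}$. Then
$$q_+\lesssim n^{-1/2+2/(7(c-2))}\le n^{-3/14},$$
which is a contradiction. So no neuron is both spurious and core.

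**Part (c).** Let $\Lambda>0$ and $s=2$. By (B.5), both types with $e_s=1$ satisfy
$$\log\tilde p(t_1)=-\tfrac12\log n+(1+o(1))|\mu_2|\int_0^{t_1}A .$$
One of them has $p(t_1)=n^{-o(1)}$, so both do. By (B.11), $p_+=n^{-o(1)}$ at all later times.

If $q_-\ge n^{-1/7}$ at some time, then (B.13) and $z_+>0$ give $z_-\ge z_0n^{-o(1)}$. This means $q_-\le n^{-1/2+o(1)}$, which is a contradiction. Every core neuron therefore has type $(1,1)$. Core neurons exist only after $t_1$, when all neurons of this type are spurious. ∎
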